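# How Short Can a Tour Be? The Exact Price of Stopping Sets in Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov Chain Las Vegas (MCLV) estimates statistics of a Restricted Boltzmann Machine (RBM) from Gibbs tours that return to a stored set of hidden codes. Its guarantees call for short tours and a large spectral gap. We determine how far these requirements can be met together. Consider RBMs with $n$ hidden units, $(1-o(1))n$ bits of hidden entropy, and spectral gap at least a fixed $\delta\in(0,1)$. Over all such RBMs and all stopping sets of $e^{o(n)}$ codes, the least mean tour length is
$$\exp\Big((\pi+o(1))\sqrt{n\log\tfrac1{1-\delta}}\Big).$$
The lower bound holds for all weights and any number of visible units. An explicit RBM attains it with a single stopping code. We also find the exponent at lower entropies. In particular, at a fixed gap, polynomial tours and a polynomial stopping set allow a hidden entropy of order $\log^3 n$ and no more.

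## 1 Introduction

An RBM assigns to a binary visible vector $\mathbf v$ and a hidden code $\mathbf h\in\{0,1\}^n$ the probability
$$p(\mathbf v,\mathbf h)=Z^{-1}\exp(\mathbf v^{\mathsf T}\mathbf W\mathbf h+\mathbf b^{\mathsf T}\mathbf v+\mathbf a^{\mathsf T}\mathbf h).$$
Its statistics are usually estimated by running a Gibbs sampler for a fixed time, which leaves an unknown bias.

Savarese, Kakodkar and Ribeiro (2018) remove this bias by making the running time random. Their method, MCLV, stores the codes of the training examples in a stopping set $S$ and runs the sampler from $S$ until it comes back. Its error bound is governed by the mean tour length $L$ and the spectral gap $\delta$.

In their experiments most tours return at once, and they observe that the trained RBMs seem to memorize the data. They conjecture that an RBM could learn to generate new examples if its tours were moderately longer and ended at different codes. They also propose larger stopping sets as a remedy in high dimension. Both suggestions raise the same question: if we may choose the weights and the stopping set freely, how short can the tours of a model that does not memorize be?

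**A trade-off between mixing and returning.** If the hidden layer is uniform, then $L=2^n/|S|$. We can shorten the tours by moving probability onto $S$, but the sampler must then travel between $S$ and the rest of the model, and this lowers the gap. We compute the best compromise. Put
$$\gamma=\log\frac1{1-\delta},\qquad \varphi(y)=2\sqrt n\,\arcsin\sqrt{y/n},\qquad \Lambda=2\sqrt\gamma\,\varphi(D).\tag{1}$$
Suppose the hidden layer has as much entropy as $n$ independent bits of mean $D/n$, where $D\to\infty$ and $D\le n/2$. For fixed $\delta$ and $\log|S|=o(D)$, the least possible value of $\log L$ is $(1+o(1))\Lambda$. We have $\Lambda=\pi\sqrt{\gamma n}$ at $D=n/2$, and $\Lambda\sim4\sqrt{\gamma D}$ for $D=o(n)$.

**Contributions.** **(1)** We prove the lower bound $\log L\ge(1-o(1))\Lambda$, together with a finite-size memorization bound valid for every RBM and every stopping set. **(2)** For each fixed gap, we construct RBMs that attain $\Lambda$ with one stopping code. Allowing $e^{o(D)}$ codes therefore does not improve even the leading constant of the optimal exponent. **(3)** For a simple image distribution, we show that the optimal tour length is $e^{\Theta(\sqrt n)}$ at any fixed gap below $1/2$, with subexponential stopping sets and any number of hidden units. **(4)** We deduce the optimal cost exponent of MCLV's partition function estimator on these classes of high-entropy models, and a threshold for the size of the training set.

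## 2 Lower Bounds on Tour Lengths

We first fix notation and state two lemmas. Theorem 1 then gives a bound at every size, and Theorem 2 gives the sharp exponent. All proofs are in the appendix.

**Preliminaries.** Logarithms are natural. We write $\mathsf H(\mathbf h)$ for the entropy of the hidden marginal and $H_2$ for the binary entropy function. Expectations are under $p$ unless marked otherwise.

A Gibbs sweep draws $\mathbf v$ given $\mathbf h$, and then a new $\mathbf h$ given $\mathbf v$. The resulting chain $P$ on codes is reversible and positive semidefinite, because $\langle g,Pg\rangle=\mathbb E[\mathbb E[g|\mathbf v]^2]$. The RBM has *gap at least* $\delta>0$ if the second eigenvalue of $P$ is at most $1-\delta$. Equivalently,
$$\delta\operatorname{Var}(g)\le\mathbb E\operatorname{Var}(g\mid\mathbf v)\quad\text{for all }g=g(\mathbf h).\tag{2}$$
The visible chain has the same nonzero eigenvalues, so (2) also holds with the layers exchanged.

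**Tours and stopping sets.** A stopping set is a nonempty set $S$ of codes. It may depend on the model in any way. A tour starts from $p(\cdot\mid S)$, and its length $\xi\ge1$ is the number of sweeps until the code is again in $S$. By Kac's formula,
$$L:=\mathbb E[\xi]=1/p(S)=Z/Z_S,$$
where $Z_S$ is the part of $Z$ contributed by codes in $S$.

The only property of RBMs used in our lower bounds is that each layer has a product distribution given the other.

**Lemma 1 (Product measures).** *Let $q$ be a product measure on bits with means $q_i$, and let $\sigma_q^2=\sum_iq_i(1-q_i)$. If flipping one bit changes $f$ by at most $b$, then*
$$\operatorname{Var}_qf\le b^2\sigma_q^2,\qquad \mathbb E_qe^{2f}\le(\mathbb E_qe^{f})^2\exp\big(\sigma_q^2(e^b-1)^2\big).$$

**Lemma 2 (Second moments from the gap).** *Let the RBM have gap at least $\delta$, and let $g>0$ be a function of one layer. Suppose that $(\mathbb E_qg)^2\ge r\,\mathbb E_qg^2$ for every product measure $q$, where $r>1-\delta$. Put $\omega=(r-1+\delta)/\delta$. If $p(g>t)<\omega/4$, then $\mathbb Eg^2\le4t^2/\omega$.*

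### 2.1 A Finite-Size Memorization Bound

Let $d$ denote Hamming distance. Let $\operatorname{Maj}(S)$ be the set of bitwise majorities of three codes of $S$, repetitions allowed.

**Theorem 1 (Majorities of three codes).** *For every RBM with gap at least $\delta$ and every stopping set $S$,*
$$\mathbb E\,d\big(\mathbf h,\operatorname{Maj}(S)\big)\le\frac{12(\log L+4)^2}{\delta}.$$

Neither the weights nor the layer sizes appear in this bound. If the gap is large and the tours are short, a typical code is a few bit flips away from the majority of three stored codes.

### 2.2 The Sharp Exponent

**Theorem 2 (Lower bound).** *Consider a sequence of RBMs with $n$ hidden units and gap at least $\delta$, where $\delta$ is bounded away from $1$. Let $D\le n/2$ satisfy $\delta D\to\infty$, and suppose that*
$$\mathsf H(\mathbf h)\ge(1-o(1))\,nH_2(D/n).\tag{3}$$
*Then every choice of stopping sets with $\log|S|=o(D)$ satisfies $\log L\ge(1-o(1))\Lambda$.*

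The function $\varphi$ is the variance-stabilizing transformation of the binomial distribution. On this scale, resampling the hidden layer moves the distance to $S$ by at most about one standard unit. Consequently $e^{-s\varphi(d(\mathbf h,S))}$, suitably truncated, satisfies the hypothesis of Lemma 2 with $r\approx e^{-s^2}$. The lemma applies whenever $s^2<\gamma$, and it gives $p(S)\lesssim e^{-2s\varphi(D)}$.

## 3 Building Restricted Boltzmann Machines with Shortest Tours

### 3.1 The Ladder Machine

**Theorem 3 (Matching construction).** *Fix $\delta\in(0,1)$, and let $D\to\infty$ with $n\ge2D$. There are RBMs with $n$ hidden units, $o(D)$ visible units and all entries of $\mathbf W$ in $(0,1)$ such that:*

1. *the gap is at least $\delta$;*
2. *$p(\mathbf v=\mathbf 1)=1-o(1)$, and given $\mathbf v=\mathbf 1$ the hidden bits are independent with mean $D/n$, so that (3) holds;*
3. *the stopping set $S=\{\mathbf 0\}$ has $\log L=(1+o(1))\Lambda$.*

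The visible units form a ladder of weak threshold units that watch the number of ones $|\mathbf h|$. Each unit that turns on raises the field on the whole hidden layer. We space the thresholds so that $\varphi(|\mathbf h|)$ moves like a Gaussian walk with drift $2s$ and variance $2$. Such a walk has spectral radius $e^{-s^2}$, and its stationary density grows like $e^{2sx}$. These are the two quantities in the lower bound.

One stronger unit sits at the top of the ladder. It sends the sampler quickly to the single visible state $\mathbf 1$, which prevents a slow mode from forming there.

### 3.2 Fitting a Data Distribution

Hidden entropy belongs to a particular representation, so one might hope to escape Theorem 2 by representing the same data differently. The next result rules this out for a simple target.

Let $p^*$ be the following distribution on $3n$ pixels. There are $n$ independent pairs of unbiased pixels, and the two pixels of a pair agree with probability $5/8$. The other $n$ pixels form a blank margin and are always $0$. In this subsection the number of hidden units is unrestricted.

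**Theorem 4 (Any width).** *Fix $\delta\in(0,1/2)$ and let $n$ be large.*

*(a) If an RBM has gap at least $\delta$ and its visible marginal is within total variation distance $1/2$ of $p^*$, then every stopping set with $|S|\le e^{n/400}$ has $\log L\ge\frac18\sqrt{\gamma n}$.*

*(b) Some RBM with $n$ hidden units and gap at least $\delta$ has visible marginal within $o(1)$ of $p^*$ and a one-code stopping set with*
$$\log L\le(\pi+o(1))\sqrt{n\log\tfrac1{1-2\delta}}.$$

For comparison, the natural RBM for $p^*$ uses one unbiased hidden bit per pair and has $L=2^n/|S|$.

### 3.3 Computational Complexity

MCLV-$K$ abandons tours after $K$ sweeps, and estimates $Z$ by $Z_S$ times the average length of the completed tours. Define its *work* as $|S|$ plus the number of sweeps it performs. In the next three corollaries $\delta\in(0,1)$ is fixed. In the first two, $D\to\infty$ and $D\le n/2$.

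**Corollary 1 (Optimal cost of MCLV).** *On RBMs with gap at least $\delta$ that satisfy (3), every run that outputs an estimate of at least $Z/2$ does work $e^{(1-o(1))\Lambda}$ or more. This holds for every stopping set, every cap $K$ and every number of tours. On the RBMs of Theorem 3, uncapped tours achieve any fixed relative error with probability $3/4$ at expected work $e^{(1+o(1))\Lambda}$.*

The stopping code of Theorem 3 is chosen by hand. The original method instead samples $m$ codes for each of $N$ training examples. Given enough data, it reaches the same exponent.

**Corollary 2 (Training set threshold).** *Draw the $N$ training examples independently from the model, and fix $\epsilon\in(0,1)$.*

*(a) Suppose the gap is at least $\delta$, condition (3) holds, and $Nm\le e^{(1-\epsilon)\Lambda}$. Then $L\ge e^{\Omega(D)}$ with probability $1-o(1)$.*

*(b) On the RBMs of Theorem 3, taking $N=\lceil e^{(1+\epsilon)\Lambda}\rceil$ and $m=1$ gives $L=e^{(1+o(1))\Lambda}=e^{\Theta(\sqrt D)}$ with probability $1-o(1)$.*

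**Corollary 3 (What polynomial tours allow).** *Fix $c>0$. Among RBMs with $n$ hidden units, gap at least $\delta$, and a stopping set with $|S|\le n^c$ and $L\le n^c$, the supremum of $\mathsf H(\mathbf h)$ is*
$$\Big(\frac{c^2}{16\gamma}+o(1)\Big)\log^3n .$$

## 4 Related Work

**Tours and their cost.** The closest work is Savarese, Kakodkar and Ribeiro (2018), which builds on the tour estimators of Avrachenkov, Ribeiro and Sreedharan (2016). Lee, Ozdaglar and Shah (2013) estimate stationary probabilities from truncated return times. Bressan, Peserico and Pretto (2018) prove lower bounds for estimating a stationary probability of a general reversible chain. These analyses take the chain as given. We optimize over the model and ask which pairs $(L,\delta)$ an RBM can have.

General chains obey no such trade-off. Independent sampling has gap $1$, and its target may put mass $1/n$ on one code and spread the rest uniformly.

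**Mixing and hardness for RBMs.** Tosh (2016) and Feng, Guo and Yang (2026) give conditions on the weights for rapid mixing. Long and Servedio (2010) prove worst-case hardness under complexity assumptions. Our bounds are unconditional and hold for every RBM in the stated classes, but they concern tours only. They do not restrict annealed importance sampling (Neal 2001) or coupled gradient estimators (Qiu, Zhang and Wang 2020). Koehler, Lee and Vuong (2024) show that training data can be a good place to *start* a chain. Our results concern the cost of *returning* there.

**Spectral gaps and concentration.** That a gap implies exponential concentration goes back to Gromov and Milman (1983). The use of exponential test functions follows Aida and Stroock (1994) and Bobkov and Ledoux (1997). When $D$ is proportional to $n$, those arguments can be used to obtain the order $\sqrt{\delta n}$ in Theorem 2. What we add is the exact exponent, its validity for sublinear $D$, and RBMs that attain it. Theorem 1 uses Talagrand's (1995) convex distance and its treatment by the Efron–Stein inequality (Boucheron, Lugosi and Massart 2013).

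**Tempering.** The ladder is a form of simulated tempering (Marinari and Parisi 1992) built into the weights. Geyer and Thompson (1995) used tempering to obtain regenerations, and spacing a path by Fisher information appears in Gelman and Meng (1998). Stacks of sigmoid units with shifted biases appear in Nair and Hinton (2010). Bounding an eigenvalue through a drift condition toward an atom is a standard technique; see Baxendale (2005).

## 5 Conclusions

At a fixed spectral gap and with subexponentially many stored codes, an RBM with linear hidden entropy has tours of mean length $e^{\Omega(\sqrt n)}$. We have found the optimal constant in this exponent. Polynomial tours thus require either a vanishing gap or very little hidden entropy.

Three questions remain open. Our construction treats fixed $\delta$, whereas the lower bound extends to all $\delta\gg1/D$. The constants in Theorem 4 do not match. Finally, we do not know whether gradient training can find machines like the ladder.

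## Appendix

### Proof of Lemmas 1 and 2

For Lemma 1, reveal the bits one at a time. Given the earlier bits, the two possible values of the $i$th conditional expectation of $f$ differ by at most $b$. The $i$th martingale increment therefore has variance at most $q_i(1-q_i)b^2$, which proves the first bound.

Let $M_i$ be the $i$th conditional expectation of $e^f$. Its two possible values are within a factor $e^b$ of each other, and the smaller is at most $M_{i-1}$. Hence
$$\mathbb E_q[M_i^2\mid\text{earlier bits}]\le M_{i-1}^2\big(1+q_i(1-q_i)(e^b-1)^2\big).$$
Iterating proves the second bound.

For Lemma 2, inequality (2) gives $\delta\operatorname{Var}g\le(1-r)\mathbb Eg^2$, that is, $(\mathbb Eg)^2\ge\omega\mathbb Eg^2$. By the Paley–Zygmund inequality, $p(g>\mathbb Eg/2)\ge\omega/4$. Thus $\mathbb Eg\le2t$, and $\mathbb Eg^2\le4t^2/\omega$. ∎

### Proof of Theorem 1

Let $\rho(\mathbf h)$ be the Euclidean distance from $\mathbf h$ to the convex hull of $S$. Let $\mathbf h^i$ be $\mathbf h$ with bit $i$ flipped. Since $\rho$ is convex and has subgradients of norm at most $1$,
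$$\sum_i\big(\rho(\mathbf h)-\rho(\mathbf h^i)\big)_+^2\le1 .$$
The number $q_i(1-q_i)$ is at most the probability of either value of bit $i$. So for any function $g$ of $\rho$ and any product measure $q$, the Efron–Stein inequality gives
$$\operatorname{Var}_qg\le\mathbb E_q\sum_{i:\,\rho(\mathbf h^i)<\rho(\mathbf h)}\big(g(\mathbf h)-g(\mathbf h^i)\big)^2.$$
Taking $g=\rho$ and using (2), we get $\operatorname{Var}\rho\le1/\delta$. Taking $g=e^{-s\rho}$ with $s=\sqrt\delta/4$, we get
$$\operatorname{Var}_qg\le s^2e^{2s}\,\mathbb E_qg^2\le(\delta/8)\,\mathbb E_qg^2.$$

Lemma 2 therefore applies with $\omega=7/8$. For $t=\exp(-s(\mathbb E\rho-3/\sqrt\delta))$, Chebyshev's inequality gives $p(g>t)\le1/9<\omega/4$. Since $g=1$ on $S$, we obtain $1/L\le\mathbb Eg^2\le32t^2/7$. This rearranges to $\mathbb E\rho\le(2\log L+7)/\sqrt\delta$, and so
$$\mathbb E\rho^2\le4(\log L+4)^2/\delta .$$

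Now fix $\mathbf h$, and write its nearest point in the convex hull as the mean of a random code $\mathbf c\in S$. With $u_i=\Pr(c_i\ne h_i)$ we have $\rho(\mathbf h)^2=\sum_iu_i^2$. The majority of three independent copies of $\mathbf c$ differs from $\mathbf h$ in bit $i$ with probability at most $3u_i^2$. Hence $d(\mathbf h,\operatorname{Maj}(S))\le3\rho(\mathbf h)^2$. ∎

### Proof of Theorem 2

Write $d=d(\mathbf h,S)$ and $\bar d=\mathbb Ed$. Fix $\beta\in(0,1/4)$. On $[0,n/2]$ the function $\varphi$ is concave, with
$$\varphi'(y)=\big(y(1-y/n)\big)^{-1/2},\qquad 2\sqrt y\le\varphi(y)\le\pi\sqrt y .$$

**Entropy forces distance.** Describe $\mathbf h$ by a nearest code in $S$ and the bitwise difference from it. Subadditivity of entropy and concavity of $H_2$ give
$$\mathsf H(\mathbf h)\le\log|S|+nH_2(\bar d/n).$$
For each $\epsilon\in(0,1)$, the ratio $H_2((1-\epsilon)u)/H_2(u)$ is continuous and below $1$ on $(0,1/2]$, and tends to $1-\epsilon$ at $0$. It is therefore bounded away from $1$. Also $nH_2(D/n)\ge D$, so $\log|S|$ is negligible in (3). It follows that $\bar d\ge(1-o(1))D$.

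**The distance is concentrated.** For a product measure $q$, put $\mu=\min_{\mathbf c\in S}\mathbb E_qd(\mathbf h,\mathbf c)$. Concavity of $u(1-u)$ gives
$$\sigma_q^2\le\mu(1-\mu/n).\tag{4}$$
Each $d(\mathbf h,\mathbf c)$ is a sum of independent bits with mean at least $\mu$. By the Chernoff bound and a union bound,
$$q\big(d\le(1-\epsilon)\mu\big)\le|S|\,e^{-\epsilon^2\mu/2}\qquad(0<\epsilon<1).\tag{5}$$
With $\epsilon=1/2$, this yields $\mu\le4\mathbb E_qd+8\log(2|S|)$. Lemma 1, (2) and (4) now give
$$\operatorname{Var}d\le\frac{4\bar d+8\log(2|S|)}\delta=o(\bar d^{\,2}),$$
because $\delta D\to\infty$. Consequently
$$p\big(d<(1-\beta)D\big)=o(1).\tag{6}$$

**The test function.** Put
$$s^2=(1-2\beta)\gamma,\qquad F=\varphi\big(\min\{D,\max\{d,\beta D\}\}\big),\qquad g=e^{-sF}.$$
We claim that, far enough along the sequence, every product measure $q$ satisfies
$$(\mathbb E_qg)^2\ge e^{-(1-\beta)\gamma}\,\mathbb E_qg^2 .\tag{7}$$

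Given $q$, let $y=\max\{\beta D,(1-\beta)\mu\}$ and $F_q=\varphi(\min\{D,\max\{d,y\}\})$. If $y\ge D$, then $F_q$ is constant. Otherwise one bit flip changes $F_q$ by at most $\varphi'(y)=O(D^{-1/2})$. In that case $(1-\beta)\mu\le y\le n/2$, so (4) gives $\sigma_q^2\varphi'(y)^2\le1/(1-\beta)$. In both cases Lemma 1 yields, uniformly in $q$,
$$(\mathbb E_qe^{-sF_q})^2\ge\exp\Big(-\frac{(1+o(1))s^2}{1-\beta}\Big)\,\mathbb E_qe^{-2sF_q}.$$

The functions $F$ and $F_q$ can differ only if $(1-\beta)\mu>\beta D$ and $d<(1-\beta)\mu$. By (5), this has probability at most $|S|e^{-\beta^3D/2}=e^{-\Omega(D)}$. Both functions take values in $[0,\pi\sqrt D]$, and $s$ is bounded. Replacing $F_q$ by $F$ therefore changes each expectation by a factor $1\pm e^{-\Omega(D)}$. This error is $o(\gamma)$, since $\gamma D\to\infty$. As $(1-2\beta)/(1-\beta)<1-\beta$, claim (7) follows.

**Conclusion.** Apply Lemma 2 with
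$$\omega=\frac{e^{\beta\gamma}-1}{e^\gamma-1},\qquad t=e^{-s\varphi((1-\beta)D)}.$$
Here $\omega$ is bounded away from $0$ because $\gamma$ is bounded, and $p(g>t)=o(1)$ by (6). Thus
$$p(S)\,e^{-2s\varphi(\beta D)}\le\mathbb Eg^2\le4t^2/\omega .$$
Using $\varphi((1-\beta)D)\ge(1-\beta)\varphi(D)$ and $\varphi(\beta D)\le2\sqrt\beta\,\varphi(D)$, we obtain
$$\log L\ge\sqrt{1-2\beta}\,\big(1-\beta-2\sqrt\beta\big)\Lambda-O(1).$$
Since $\Lambda\to\infty$ and $\beta$ is arbitrarily small, the theorem follows. ∎

### Proof of Theorem 3

Fix $s>\sqrt\gamma$ and put $\ell=\varphi(D)\to\infty$. We build RBMs that satisfy item 2, have second eigenvalue at most $e^{-s^2}+o(1)$, and have $\log L\le(2s+o(1))\ell$. Letting $s$ decrease to $\sqrt\gamma$ sufficiently slowly then proves the theorem; the lower bound in item 3 is Theorem 2. All estimates below are uniform in $n\ge2D$.

**Coordinates.** For $0<x\le\ell\le\pi\sqrt n/2$, define
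$$\kappa(x)=n\sin^2\frac{x}{2\sqrt n},\qquad \sigma(x)=\frac{\sqrt n}2\sin\frac x{\sqrt n},\qquad \vartheta(x)=\log\frac{\kappa(x)}{n-\kappa(x)}.$$
These are the mean, standard deviation and natural parameter of a binomial distribution. We have $\kappa=\varphi^{-1}$, $\kappa'=\sigma$ and $\vartheta'=1/\sigma$. Moreover $x/\pi\le\sigma(x)\le x/2$ and $0\le\sigma'\le1/2$. Hence, for $x,x'\in(0,\ell]$,
$$\frac{\sigma(x')}{\sigma(x)}=1+O\Big(\frac{|x'-x|}x\Big),\qquad \sigma(x)\big(\vartheta(x')-\vartheta(x)\big)\le x'-x .\tag{8}$$
The second statement is the concavity of $\vartheta$.

**The machine.** Put $B=\ell^{1/10}$, $\eta=B^{-1/2}$ and $z_j=B^3+j\eta$. Let $J$ be the largest index with $z_J\le\ell-6B$. The visible units are indexed by $j\in\{1,\dots,J,*\}$, where $z_*=\ell-7B$. Their weights are
$$w_j=\vartheta(z_j+2s)-\vartheta(z_{j-1}+2s)\quad(1\le j\le J),\qquad w_*=\vartheta(\ell)-\vartheta(z_J+2s).$$
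Define
$$p(\mathbf v,\mathbf h)\propto\exp\Big(\vartheta(z_0+2s)\,|\mathbf h|+\sum_jv_jw_j\big(|\mathbf h|-\kappa(z_j)\big)\Big).$$
This is an RBM with $O(\ell^{21/20})=o(D)$ visible units. By (8), $w_j\sim\eta/\sigma(z_j)$ and $w_*\sim6B/\sigma(\ell)$. All weights are thus positive and $o(1)$.

Given $\mathbf v$, the hidden bits are independent with common natural parameter
$$\theta=\vartheta(z_0+2s)+\sum_jw_jv_j.$$
Write $\theta=\vartheta(\psi)$. Then $B^3\le\psi\le\ell$, and $\psi=\ell$ when $\mathbf v=\mathbf 1$. The hidden marginal is $e^{G(|\mathbf h|)}/Z$, where
$$G(y)=\vartheta(z_0+2s)\,y+\sum_j\log\big(1+e^{w_j(y-\kappa(z_j))}\big).$$
This function is convex, and $G'\le\vartheta(\ell)$. Let $G_0$ be $G$ without the term $j=*$, so that $G'\ge G_0'$.

By (8) and monotonicity, every unit is saturated away from its threshold:
$$|\varphi(y)-z_j|\ge B/5\quad\Longrightarrow\quad|w_j(y-\kappa(z_j))|\ge\sqrt B/6 .\tag{9}$$
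Note that $e^{-\sqrt B/6}$ decays faster than every power of $\ell$.

**The mean field.** We claim that, uniformly in $x$,
$$\sigma(x)\big(G_0'(\kappa(x))-\vartheta(x)\big)\ \begin{cases}=2s+o(1),&2B^3\le x\le\ell-6.25B,\\ \ge2s-o(1),&B^3/4\le x\le2B^3.\end{cases}\tag{10}$$

Let $\operatorname{sig}(u)=1/(1+e^{-u})$, so that
$$G_0'(y)=\vartheta(z_0+2s)+\sum_{j=1}^Jw_j\operatorname{sig}\big(w_j(y-\kappa(z_j))\big).$$
For $x$ in the first range, choose $i$ with $z_i\le x<z_{i+1}$, and put $M=\lceil B/(5\eta)\rceil$. The window $i-M<j\le i+M$ lies inside $\{1,\dots,J\}$. By (9), we may replace the sigmoids below the window by $1$ and those above it by $0$, with total error $o(1/\ell)$.

Inside the window, (8) gives
$$\sigma(x)w_j=\eta\big(1+O(B^{-2})\big),\qquad w_j\big(\kappa(x)-\kappa(z_j)\big)=\eta(x-z_j)\big(1+O(B^{-2})\big).$$
Since $u\operatorname{sig}'(u)$ is bounded, the window contributes
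$$\eta\sum_{j=i-M+1}^{i+M}\operatorname{sig}\big(\eta(x-z_j)\big)+O(\eta MB^{-2})$$
to $\sigma(x)G_0'(\kappa(x))$. At $x=(z_i+z_{i+1})/2$, the sum equals $M$ by symmetry. It is increasing in $x$, and by telescoping it changes by at most $1$ over $[z_i,z_{i+1}]$. The contribution is therefore $\eta M+o(1)$.

This agrees, up to $o(1)$, with $\sigma(x)\sum_{j=i-M+1}^iw_j$. Summing the weights,
$$G_0'(\kappa(x))=\vartheta(z_i+2s)+o(1)/\sigma(x),$$
which gives the first line of (10).

For the second range, extend the ladder by the same formulas down to an index $j_0<0$ with $z_{j_0}=B^3/8+O(\eta)$. Give it base field $\vartheta(z_{j_0}+2s)$ and units $j_0<j\le J$. The computation above applies to the extended ladder. We recover $G_0'$ by replacing its added sigmoids by $1$, which can only increase the field. This proves (10).

**The hidden update.** Uniformly in $\mathbf v$,
$$\mathbb E\big[e^{-s\varphi(|\mathbf h|)}\mid\mathbf v\big]=\big(e^{s^2/2}+o(1)\big)e^{-s\psi}.\tag{11}$$
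To see this, let $Y=(|\mathbf h|-\kappa(\psi))/\sigma(\psi)$. This is a standardized binomial variable, and $\sigma(\psi)\ge B^3/\pi\to\infty$. Along any sequence of choices of $\mathbf v$, it converges to a standard normal variable, and each fixed exponential moment stays bounded.

For bounded $Y$ we have $\varphi(|\mathbf h|)-\psi=Y+o(1)$. For $Y\le0$, concavity of $\varphi$ and $\varphi(0)=0$ give
$$\psi-\varphi(|\mathbf h|)\le|Y|\,\frac{\sigma(\psi)\psi}{\kappa(\psi)}\le2|Y|,$$
where the last step is $u\cot u\le1$. Hence $e^{-s(\varphi(|\mathbf h|)-\psi)}\le1+e^{-2sY}$ for all $Y$. Uniform integrability now proves (11).

**The visible update.** Let $k=|\mathbf h|$. Independence of the visible units gives $\mathbb E[e^{-u\theta}\mid\mathbf h]=e^{G(k-u)-G(k)}$ for every real $u$. For any $x'\in(0,\ell]$, (8) gives $\psi\ge x'+\sigma(x')(\theta-\vartheta(x'))$. Together these yield
$$\mathbb E[e^{-s\psi}\mid\mathbf h]\le\exp\Big(-sx'-\int_0^s\sigma(x')\big[G'(k-t\sigma(x'))-\vartheta(x')\big]dt\Big).\tag{12}$$

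**The gap.** Let $Q$ be the hidden chain killed whenever it draws $\mathbf v=\mathbf 1$:
$$Q(\mathbf h,\mathbf h')=\sum_{\mathbf v\ne\mathbf 1}p(\mathbf v\mid\mathbf h)\,p(\mathbf h'\mid\mathbf v).$$
Write $x=\varphi(|\mathbf h|)$, and put
$$\zeta=e^{-s(\ell-4B)},\qquad V(\mathbf h)=e^{-sx}+\zeta .$$
We show that
$$QV\le\big(e^{-s^2}+o(1)\big)V\quad\text{everywhere}.\tag{13}$$
By (11),
$$QV(\mathbf h)\le\big(e^{s^2/2}+o(1)\big)\,\mathbb E[e^{-s\psi}\mid\mathbf h]+\zeta\,p(\mathbf v\ne\mathbf 1\mid\mathbf h).$$
There are three cases.

*Case $x\le B^3/2$.* Since $\psi\ge B^3$, both terms are $o(e^{-sx})$.

*Case $B^3/2\le x\le\ell-6.5B$.* Use (12) with $x'=x$. For $0\le t\le s$ we have $\varphi(k-t\sigma(x))=x-t+o(1)$. By (8) and (10), the integrand is at least $2s-t-o(1)$. Thus
$$\mathbb E[e^{-s\psi}\mid\mathbf h]\le e^{-sx-3s^2/2+o(1)}.$$
Since $\zeta=o(e^{-sx})$, inequality (13) follows.

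*Case $x\ge\ell-6.5B$.* Use (12) with $x'=\ell-4B$. The argument of $G'$ is at least $\kappa(\ell-6.7B)$. By convexity, (9) and (10), the value of $G'$ there is at least $\vartheta(\ell-6.7B)+(1-o(1))w_*$. The integrand is therefore at least $(6-2.7-o(1))B$, and
$$QV(\mathbf h)\le\zeta\big(o(1)+p(\mathbf v\ne\mathbf 1\mid\mathbf h)\big).$$
If $x\le\ell-5B$, then $\zeta=o(V(\mathbf h))$. If $x\ge\ell-5B$, then $p(\mathbf v\ne\mathbf 1\mid\mathbf h)=o(1)$ by (9) and a union bound. In both situations $QV(\mathbf h)=o(V(\mathbf h))$.

This proves (13). Since $Q$ is nonnegative and $V$ is positive, the spectral radius of $Q$ is at most $e^{-s^2}+o(1)$. Both $P$ and $Q$ are self-adjoint in $L^2(p)$, and $P-Q$ is positive semidefinite of rank one. By interlacing, the second eigenvalue of $P$ is at most $e^{-s^2}+o(1)$, which is eventually below $1-\delta$.

**The bulk.** Stationarity, (11) and (13) give
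$$\mathbb EV=\mathbb E[PV]\le\big(e^{-s^2}+o(1)\big)\mathbb EV+O(\zeta).$$
So $\mathbb EV=O(\zeta)$, and Markov's inequality gives $p(x\le\ell-5B)=O(e^{-sB})$. By (9), $p(\mathbf v=\mathbf 1)=1-o(1)$. Given $\mathbf v=\mathbf 1$, the hidden bits have mean $\kappa(\ell)/n=D/n$. Since $\mathsf H(\mathbf h)\ge\mathsf H(\mathbf h\mid\mathbf v)$, item 2 follows.

**The tour length.** The unnormalized weight of $(\mathbf 1,\mathbf h)$ is $e^{A(|\mathbf h|)}$, where $A$ is affine with slope $\vartheta(\ell)$ and $A\le G$. Summing over $\mathbf h$ gives exactly $\exp(A(D)+nH_2(D/n))$, and this sum is $(1-o(1))Z$. Since $L=Ze^{-G(0)}$,
$$\begin{aligned}\log L&\le o(1)+G(D)-G(0)+nH_2(D/n)\\&=o(1)+\int_0^\ell\sigma(x)\big[G'(\kappa(x))-\vartheta(x)\big]dx .\end{aligned}$$
We bound the integrand on three intervals.

- On $[2B^3,\ell-8B]$, it is $2s+o(1)$ by (9) and (10).
- On $(0,2B^3]$, we have $G'(\kappa(x))\le G'(\kappa(2B^3))\le\vartheta(3B^3)$, so it is at most $3B^3$ by (8).
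- On $[\ell-8B,\ell]$, we have $G'\le\vartheta(\ell)$, so it is at most $8B$ by (8).

Therefore $\log L\le(2s+o(1))\ell+O(B^6)=(2s+o(1))\ell$. ∎

### Proof of Theorem 4

**Part (a).** In $\pm1$ coding, a pair under $p^*$ has means $0$ and correlation $1/4$. A product law within total variation distance $u$ of it has means of absolute value at most $2u$, and so $1/4\le2u+4u^2$. This forces $u>1/10$.

For each $\mathbf c\in S$ and each pair $i$, we can therefore choose an event $E_{\mathbf c,i}$, depending on that pair only, with $p^*(E_{\mathbf c,i})-p(E_{\mathbf c,i}\mid\mathbf c)\ge1/10$. Define
$$T(\mathbf v)=\min_{\mathbf c\in S}\sum_{i=1}^n\big(\mathbb 1\{\mathbf v\in E_{\mathbf c,i}\}-p(E_{\mathbf c,i}\mid\mathbf c)\big).$$
This function depends on $2n$ pixels and changes by at most $1$ under a flip. It satisfies $\mathbb E[T\mid\mathbf c]\le0$ for every $\mathbf c\in S$.

Hoeffding's inequality gives $p^*(T<n/20)\le|S|e^{-n/200}=o(1)$. Hence $p(T\ge n/20)\ge1/2-o(1)$. Lemma 1 and (2) give $\operatorname{Var}T\le n/(2\delta)$, so $p(T<n/21)=o(1)$.

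Let $g=\exp(-sT\sqrt{2/n})$ with $s^2=0.98\gamma$. Lemma 1, with $\sigma_q^2\le n/2$, shows that Lemma 2 applies with $r=e^{-0.99\gamma}$ for large $n$. Jensen's inequality gives $\mathbb E[g^2\mid\mathbf c]\ge1$ for $\mathbf c\in S$, so $\mathbb Eg^2\ge1/L$. Taking $t=\exp(-s\sqrt{2n}/21)$, we conclude that
$$\log L\ge\frac{2s\sqrt{2n}}{21}-O(1)=\frac2{15}\sqrt{\gamma n}-O(1)\ge\frac18\sqrt{\gamma n}.$$

**Part (b).** Take the RBM of Theorem 3 with $D=n/2$ and gap at least $2\delta$. Complement its visible units, call them $\mathbf u$, and use them as margin pixels. Fill the rest of the margin with isolated units of bias $-n$. For each $i$, add two pixels that independently equal $h_i$ with probability $3/4$.

The result is an RBM with the same hidden marginal, and hence the same $L$. By item 2 of Theorem 3, its visible marginal is within $o(1)$ of $p^*$. It remains to bound the gap.

The two conditional laws of a pair have total variation distance $1/2$. A pair can thus be generated by revealing $h_i$ with probability $1/2$ and then applying independent noise to what was revealed. Let $I$ be the random set of revealed indices.

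Given $\mathbf u$, the hidden bits are independent. In the orthogonal expansion of a function $g$ of these bits, a nonconstant term survives conditioning on $\mathbf h_I$ only if all its indices lie in $I$. This happens with probability at most $1/2$. Therefore
$$\mathbb E\operatorname{Var}(g\mid\mathbf v)\ge\mathbb E\operatorname{Var}(g\mid\mathbf u,I,\mathbf h_I)\ge\tfrac12\,\mathbb E\operatorname{Var}(g\mid\mathbf u)\ge\delta\operatorname{Var}g .\qquad∎$$

### Proof of Corollaries 1–3

**Corollary 1.** If $|S|\ge e^\Lambda$, the lower bound is immediate. Otherwise $\log|S|=O(\sqrt D)=o(D)$, and Theorem 2 applies. An output of at least $Z/2$ requires a completed tour of length at least $L/2$.

For the upper bound, let $g$ vanish on $S$. Cauchy–Schwarz gives $\operatorname{Var}g\ge p(S)\mathbb Eg^2$. The chain killed on $S$ therefore has norm at most $1-\delta/L$. The hitting time $\tau\ge0$ of $S$ from stationarity thus has mean at most $(L-1)/\delta$. The standard identity $\Pr(\tau=t)=\Pr(\xi>t)/L$ now gives
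$$\mathbb E\xi^2=L(2\mathbb E\tau+1)\le2L^2/\delta .$$
By Chebyshev's inequality, $\lceil8/(\delta\epsilon^2)\rceil$ independent tours give relative error at most $\epsilon$ with probability at least $3/4$. Each tour costs $L$ sweeps on average.

**Corollary 2.** For (a), let $S_c=\{\mathbf h:p(\mathbf h)\ge e^{-2cD}\}$, so that $|S_c|\le e^{2cD}$. There is a constant $c>0$ such that eventually $p(S_c)\le e^{-(1-\epsilon/2)\Lambda}$. Otherwise a subsequence with $c\to0$ would contradict Theorem 2.

Each sampled code has the hidden marginal as its law. By a union bound, with probability $1-o(1)$ none of them lies in $S_c$. In that case $p(S)\le Nm\,e^{-2cD}\le e^{-cD}$.

For (b), we have $Np(\mathbf h=\mathbf 0)\to\infty$, so $\mathbf 0\in S$ with probability $1-o(1)$. Theorem 3 then bounds $L$ from above, and Theorem 2 bounds it from below.

**Corollary 3.** Fix $\epsilon\in(0,1)$ and put $D_\pm=(1\pm\epsilon)c^2\log^2n/(16\gamma)$. For these values,
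$$\Lambda\sim\sqrt{1\pm\epsilon}\;c\log n,\qquad nH_2(D_\pm/n)\sim D_\pm\log n,\qquad \log|S|=o(D_\pm).$$
Theorem 2 excludes entropy $nH_2(D_+/n)$ or more for large $n$. Theorem 3 attains entropy at least $(1-o(1))nH_2(D_-/n)$ with $L\le n^c$. Let $\epsilon\to0$. ∎
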